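# One Context for Every Node: Universal Randomized Experiments for Causal Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlled experimentation exposes each node of a causal tree by holding the other inputs in a context chosen for that node. We ask whether one context can expose all nodes at once, and show that it can if the inputs are set by independent biased coins. For every Boolean causal tree with $n$ inputs and degree $k$, there are biases under which every input retains an $n^{-O(k\log k)}$ fraction of its largest possible effect. The bound depends neither on the depth nor on the probability tables, and its exponent is optimal up to a factor $O(\log k)$. For fixed $k$, one randomized trial with these biases determines the target probability on *all* inputs in polynomial time. With three-valued latent nodes, $\Omega(n/\log n)$ different sets of biases can be necessary.

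## Introduction

The effect of a cause depends on the circumstances in which it is measured. Tadepalli, Barrie, and Russell (2019) base a learning algorithm on this observation. They study tree-structured causal networks with controllable leaves and latent Boolean internal nodes. They show that each latent node may be assumed perfectly controllable from its leaves, and they observe it through a *context*, a setting of the remaining leaves under which it affects the target. Tadepalli and Russell (2021) go on to learn the structure of the tree as well.

Every node gets its own context in this approach, and the contexts conflict. Already in $(a\wedge b)\vee(c\wedge d)$, no assignment makes all four inputs matter. A factorial experiment compromises by randomizing the inputs independently and measuring average effects. However, an average effect is a product of one factor for each node on the way to the root, so it can be exponentially small in the depth. Its positive and negative contributions can also cancel. Is there always a choice of biases that serves every node?

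We prove that there is, and call such a choice a *universal design* (Theorem 1). Like a context, it must depend on the tree, since a tree can encode a password. The outcomes of a trial with this design suffice to recover the target probability uniformly over all inputs (Theorem 2). Moreover, suppose that every input matters in a proposed model, and that the design is computed from this model. Then any causal tree that agrees closely with the model under this one distribution agrees with it under every distribution (Corollary 1). Theorems 3 and 4 show that the polynomial loss and the restriction to Boolean nodes are both necessary.

The closest earlier result we know is due to Goldman, Kearns, and Schapire (1993). They identify certain read-once Boolean formulas of logarithmic depth by sampling at the fixed point of an amplification function. Theorem 1 supplies a suitable product distribution for any depth and for arbitrary probabilistic gates. To our knowledge it is new even for deterministic read-once formulas over a finite basis, where it gives every relevant variable inverse-polynomial influence. Schapire (1994) learns probabilistic read-once formulas on a given product distribution, with the error measured on that same distribution.

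In exact learning, contexts are known as justifying assignments (Angluin, Hellerstein, and Karpinski 1993). Over a large field a generic point justifies all variables together, a fact that underlies the reconstruction of arithmetic read-once formulas (Bshouty, Hancock, and Hellerstein 1995; Shpilka and Volkovich 2014). Genericity makes the effects nonzero, but it does not make them large enough to measure. Our reconstruction procedure adapts these algebraic methods, and its new ingredient is a proof of stability. Corollary 1 is a robust, probabilistic counterpart of the checking tests for deterministic read-once functions (Chistikov 2012).

## Problem Setup

A *causal tree* is a rooted tree of Boolean variables. Its $n$ leaves are the inputs and its root is the target. The *parents* of a node are its direct causes, which lie on the side of the leaves. Each internal node has a conditional probability table and at most $k$ parents, where $k\ge2$ is the *degree*.

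A *design* is a vector $z\in[0,1]^n$. It sets input $i$ to 1 with probability $z_i$, independently of the other inputs. Let $u_v(z)$ be the probability that node $v$ equals 1, and let $f(z)$ be this probability for the target. The parents of a node are independent, so $u_v$ is a multi-affine function of their probabilities. We call this function the *gate* of $v$.

For a multi-affine function $q$, let $\|q\|$ be the maximum of $|q|$ on the unit cube, which is attained at a corner. The *average effect* of input $i$ is $\partial_if(z)$. Its effect in its best context is $\Delta_i=\|\partial_if\|$. When $\Delta_i>0$, the ratio $|\partial_if(z)|/\Delta_i$ is its *relative effect*.

**Definition 1** *A design $z$ is $\theta$-universal if $\theta\le z_i\le1-\theta$ and $|\partial_if(z)|\ge\theta\Delta_i$ for every input $i$.*

We use the *control normal form* of Tadepalli, Barrie, and Russell (2019, Theorem 1). Once constant subtrees are removed, the tables can be changed, without changing $f$, so that every latent $u_v$ has range exactly $[0,1]$.

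In this form a universal design also serves the latent nodes. For a leaf $i$ under $v$ we have $\partial_if=(\partial f/\partial u_v)\,\partial_iu_v$, and the two factors depend on disjoint inputs. Hence the relative effect of $v$ is at least that of any relevant leaf under it. If some context distinguishes $v$ with margin $\gamma$, the design does so with margin $\theta\gamma$.

## Universal Designs for Causal Trees

We argue by induction on subtrees. The rest of the tree may need a subtree to output a particular probability, and meeting this demand weakens the effects inside the subtree. We therefore record the cost of each output probability, and show that it is small on average over every interval.

Throughout this section $\beta=1/(2k)$, we set $0^{-\beta}=\infty$, and all constants in $O(\cdot)$ are absolute.

**Definition 2** *A cost function is a lower semicontinuous map $K:[0,1]\to[1,\infty]$. Its norm is*
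$$[K]=\sup_J|J|^{-1/2}\int_JK(p)\,dp,$$
*where $J$ ranges over the subintervals of $[0,1]$ of positive length.*

This is a Morrey norm. The cost functions supplied to the lemmas below are assumed to have finite norm. By compactness, the minima below are attained and are lower semicontinuous in $p$.

### Averaging over an interval

We start with an elementary inequality of Remez type.

**Lemma 1** *Let $Y$ be uniform on an interval $J$, and let $J'$ be an interval containing $J$ and a point $x$. For every affine function $q$,*
$$\mathbf E|q(Y)|^{-\beta}\le(16|J'|/|J|)^\beta\,|q(x)|^{-\beta}.$$

**Proof:** Let $M=\sup_J|q|$, which we may assume positive. Then $\Pr[|q(Y)|\le sM]\le2s$ for all $s>0$. Hence $\mathbf E|q(Y)|^{-\beta}\le(2/M)^\beta/(1-\beta)\le(8/M)^\beta$. Also $|q(x)|\le2M|J'|/|J|$. □

We refer to this step as *replacing $Y$ by $x$ at price $|J'|/|J|$*. Suppose that the arguments of a multi-affine function are drawn in sequence, each conditionally uniform on an interval. We can then replace them by fixed values one at a time, starting with the last one drawn. Replacing at most $k$ arguments, each at price at most $L$, costs a factor of at most $4\sqrt L$.

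The next construction approaches a zero of a function while confining each coordinate only in proportion to its effect.

**Definition 3** *Let $H:[0,1]^d\to[0,1]$ be multi-affine and vanish at a corner $x$. Let $0<P\le1$, and let $w_1,\dots,w_d$ be positive with sum at most 1. A descent draws $a_1,\dots,a_d$ in turn. Put*
$$c_l=|\partial_lH(a_{<l},x_{>l})|,\qquad \alpha_l=\min\{1/2,\ w_lP/(2c_l)\},$$
*and draw $a_l$ uniformly from the points of $[0,1]$ within $\alpha_l$ of $x_l$. Coordinate $l$ is tight if $\alpha_l<1/2$.*

**Lemma 2** *For every $l$, we have $H(a_{\le l},x_{>l})\le P/2$ and $\alpha_l\ge w_lP/2$. Conditionally on $a_{<l}$, every cost function $K$ satisfies*
$$c_l^{-\beta}\,\mathbf EK(a_l)\le\sqrt{2/(w_lP)}\,[K]$$
*if $l$ is tight, and $\mathbf EK(a_l)\le\sqrt2\,[K]$ otherwise.*

**Proof:** Step $l$ changes $H$ by at most $c_l\alpha_l\le w_lP/2$. The other claims follow from $c_l\le1$, $\beta\le1/2$ and $\mathbf EK(a_l)\le\alpha_l^{-1/2}[K]$. □

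### Sweeping the range of one gate

**Lemma 3** *Let $g$ be a multi-affine function on $[0,1]^d$, $1\le d\le k$, that depends on all its arguments and has range $I$. Let $q\not\equiv0$ be multi-affine, let $K_0\ge0$ be a number, and let $K_1,\dots,K_d$ be cost functions. Define*
$$\Gamma(p)=\min_{g(y)=p}\ \Big(\frac{\|q\|}{|q(y)|}\Big)^\beta K_0+\sum_{l=1}^d\Big(\frac{\|\partial_lg\|}{|\partial_lg(y)|}\Big)^\beta K_l(y_l).$$
*For every interval $J\subseteq I$,*
$$\int_J\Gamma\le O(k^2)\sqrt{|I||J|}\,\Big(K_0+\sum_{l=1}^d[K_l]\Big).$$

**Proof:** Rescale so that $I=[0,1]$, and draw $b$ uniformly from the cube. By the symmetry $g\mapsto1-g$, it suffices to bound the expected integral over $J\cap[0,g(b)]$.

Cut $J$ at the powers of $1/2$. All pieces but two are full dyadic intervals of distinct lengths, so the square roots of the lengths sum to $O(\sqrt{|J|})$. We may thus assume that $J\subseteq[P,2P]$. Write $r=|J|\le P$.

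Independently of $b$, draw a descent $a$ toward a corner $x$ with $g(x)=0$, using weights $1/k$. Let $g_j(s)=g(a_{<j},s,b_{>j})$. Take $p\in J$ with $p\le g(b)$. Since $g(a)<p$, some $j$ has $g_j(b_j)\ge p>g_j(a_j)$. Since $g_j\ge0$ on $[0,1]$ and $|a_j-x_j|\le1/2$, this $j$ also has $g_j(x_j)\le2g_j(a_j)\le4P$.

Now fix $j$, and restrict to the event that $g_j$ is nonconstant and $g_j(x_j)\le4P$. We evaluate the objective at $(a_{<j},g_j^{-1}(p),b_{>j})$ and integrate over those $p\in J$ for which this point lies in the cube.

*The term $l=j$.* Let $\mu\le1$ be the absolute slope of $g_j$. The integral is at most $\mu^{1-\beta}\sqrt{r/\mu}\,[K_j]\le\sqrt r\,[K_j]$.

Every other term depends on $p$ only through an affine function inside $|\cdot|^{-\beta}$. We extend its integral to all of $J$ and regard it as $r$ times an expectation over a uniform $p$, drawn last. Once $p$ has been replaced, we drop the restriction to the event.

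*A tight $l<j$.* Use $\|\partial_lg\|\le1$. Replace $p$ by $g_j(x_j)$ at price $4P/r$. Replace $b_{>j}$ and $a_{l+1},\dots,a_{j-1}$ by the coordinates of $x$, each at price 1. The absolute derivative has now become $c_l$. By Lemma 2, the expected contribution is
$$O\big(r\,(P/r)^\beta\sqrt{k/P}\big)[K_l]=O(\sqrt{kr})\,[K_l].$$

*The remaining terms.* Replace the arguments of $\partial_lg$, or of $q$, by a corner where its norm is attained. The price is at most $1/r$ for $p$, at most $2k/P$ for a coordinate of $a$, and 1 for a coordinate of $b$. When its turn comes, $K_l(y_l)$ has conditional expectation at most $\sqrt2\,[K_l]$. The contribution is $O(r\sqrt{k/r})$ times $[K_l]$ or $K_0$.

Summing over $j$ proves the lemma. □

### Choosing a setting for a chain

Applying Lemma 3 at every node would lose a factor exponential in the depth. We therefore treat a whole path at once.

A *chain* has gates $0,\dots,m$, with $m\ge1$. Gate $t$ has a vector $y^t$ of between 1 and $k-1$ *side inputs*. Gate 0 outputs its only side input, $u_0=y^0$. For $t\ge1$ we have $u_t=G_t(u_{t-1},y^t)$, where $G_t$ is multi-affine and depends on all its arguments. Every $u_t$ has range $[0,1]$, and the output is $H=u_m$.

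The *slope* of gate $t$ is $\sigma_t(y^t)=\partial G_t/\partial u_{t-1}$, and its *relative slope* is $s_t=|\sigma_t|/\|\sigma_t\|$. A side input $l$ of gate $t$ has relative effect
$$\rho_l(y)=\frac{|\partial_lH(y)|}{\|\partial_lH\|}=\lambda_l\prod_{j>t}s_j,\qquad\text{where }\lambda_l=\frac{|\partial_lG_t(u_{t-1},y^t)|}{\|\partial_lG_t\|},\tag{1}$$
with $\lambda_l=1$ for gate 0.

Fix positive weights $W_0,\dots,W_m$ with sum 1, and let $W(l)$ be the weight of the gate of $l$. Given a cost function $K_l$ for each side input, put
$$C(y)=\sum_l\rho_l(y)^{-\beta}K_l(y_l),\qquad Z=\sum_l\frac{[K_l]}{W(l)^2}.$$

**Lemma 4** *There is a setting $b$ of the side inputs with $C(b)=O(k^2Z)$.*

**Proof:** We draw $b$ at random, keeping the slopes nearly maximal while preventing any $u_t$ from concentrating. Call a random $X\in[0,1]$ *$M$-spread* if $\mathbf E|q(X)|^{-\beta}\le M\|q\|^{-\beta}$ for every affine $q$. Draw $b^0$ uniformly, so that $u_0$ is $O(1)$-spread.

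*Epochs.* Divide the gates $1,\dots,m$ into consecutive *epochs*. An epoch is *finished* as soon as the product of its $\|\sigma_t\|$ is at most $1/4$. The last epoch may be unfinished. For a given epoch, let $\omega$ be $1/16$ of the total weight of this epoch and the next. These numbers sum to at most $1/8$.

Let $\xi^t$ be a corner with $s_t=1$. A *copy of radius $\alpha$* of a corner is a uniform point in the subcube of side $\alpha/k$ at that corner. Passing from a corner to such a copy changes every later value by at most $\alpha$, and changes the relative slope by at most $2\alpha$. A tilde denotes an independent copy of radius $W_t/1000$. In an unfinished epoch we take $b^t=\tilde\xi^t$.

*Finding a cheap way to move the output.* Consider a finished epoch, and let $u$ be the value entering it. Fix two corner settings of the whole chain under which the output of the epoch is 0 and 1, respectively. Let $x_0$ and $x_1$ be their restrictions to the epoch. The slope of the epoch is at most $1/4$, so on input $u$ their outputs differ by at least $1/2$. One of them, $x$, therefore has an output at least $1/4$ away from that of $\xi$.

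Divide the epoch into *windows*, starting from the top. A window is a maximal run of gates whose relative slopes at $x$ have product at least $1-\omega$. If the next gate alone violates this bound, it forms a window by itself. Any two consecutive windows have product less than $1-\omega$.

Let $D_i$ be the change in the output when only window $i$ is switched from $\xi$ to $x$. Switching all the windows in turn from the top gives
$$\tfrac14\le\sum_{i\ge1}(1-\omega)^{\lfloor(i-1)/2\rfloor}|D_i|\le\frac2\omega\max_i|D_i|.$$
Choose a window with $|D_i|\ge\omega/8$, and let its gates be $t_1,\dots,t_2$.

*Setting the epoch.* For $t_1-1\le j\le t_2$, let $h_j$ be the output when gates $t_1,\dots,j$ use $\tilde x$ and the other gates use $\tilde\xi$. The radii of these copies total at most $0.016\,\omega$, so $|h_{t_2}-h_{t_1-1}|\ge\omega/16$. Draw $p$ uniformly between these two values. Let $j$ be the first index for which $p$ lies between $h_{j-1}$ and $h_j$.

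For each gate $t$, let $\zeta^t$ be a further independent copy of $\xi^t$, of radius $\omega$. Define $b^t=\tilde x^t$ for $t_1\le t<j$, define $b^j=\zeta^j$, and define $b^t=\tilde\xi^t$ at the other gates of the epoch.

The relative slopes in each epoch have product at least $1-4\omega$. Over the whole chain the product is at least $1/2$, and so $\rho_l(b)\ge\lambda_l/2$.

*The output is spread.* Condition on the earlier epochs and on the tilde copies. The output $X$ of the epoch is a multi-affine function of $\zeta^j$. Its range over the full cube contains $h_{j-1}$ and $h_j$, and hence $p$. Replace $\zeta^j$ by a point where this function equals $p$, at price $k/\omega$ per coordinate. Then replace $p$ at price $16/\omega$. This shows that $X$ is conditionally $O(k/\omega)$-spread.

*Bounding the cost.* Let $l$ be a side input of a gate $t\ge1$. The value $u$ entering its epoch is $O(k/W_t)$-spread and is independent of the copies in that epoch.

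Suppose first that $t\le j$ or that the epoch is unfinished. Then $u_{t-1}=\varphi(u)$ for one of at most three affine maps $\varphi$. Indeed, the earlier gates of the epoch use $\tilde\xi$, except that those in the window containing $t$ may use $\tilde x_0$ or $\tilde x_1$. These maps are determined by the copies at earlier gates. Each has absolute slope at least $1/8$, so $\|q\circ\varphi\|\ge\|q\|/16$, and $\varphi(u)$ is $O(k/W_t)$-spread. Moreover, $b^t$ is one of at most four copies. We bound $\lambda_l^{-\beta}K_l(b_l)$ by the sum over these twelve combinations.

Suppose next that $t>j$. Then $b^t=\tilde\xi^t$ and $u_{t-1}=\psi^{-1}(X)$, where the nonconstant affine map $\psi:[0,1]\to[0,1]$ is determined by the tilde copies. Since $\|q\circ\psi^{-1}\|\ge\|q\|$, the spread bound for $X$ applies. This adds a thirteenth term.

In each term, averaging over $u$ or $X$ costs $O(k/W_t)$. Replacing the other side inputs of the gate costs $O(\sqrt{k/W_t})$. Averaging $K_l$ gives $O(\sqrt{k/W_t})[K_l]$. Hence $\mathbf E\,C(b)=O(k^2Z)$. □

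### Sweeping the range of a chain

**Lemma 5** *The function $\Gamma(p)=\min_{H(y)=p}C(y)$ satisfies $[\Gamma]=O(k^4Z)$.*

**Proof:** Adding the constant $[K_l]$ to $K_l$ at most doubles its norm, so we may assume $K_l\ge[K_l]/2$ everywhere. Fix $b$ from Lemma 4. As in Lemma 3, it suffices to treat a closed interval $J\subseteq[P,2P]$ of length $r>0$ that lies below $H(b)$.

Draw a descent $a$ toward a corner $x$ with $H(x)=0$. It visits the gates from $m$ down to 0 and gives input $l$ the weight $W(l)/k$. Put
$$g_t(y^t)=H(b^{<t},y^t,a^{>t}),\qquad S_t=\prod_{j>t}|\sigma_j(a^j)|,$$
and let $I_t$ be the range of $g_t$.

*Covering $J$.* Consecutive ranges intersect, $I_m$ contains $H(b)$, and $I_0$ contains a value at most $P/2$. So the ranges cover $J$. Take a minimal subcover, indexed by $T$. Its intervals have positive length, each point of $J$ lies in at most two of them, and at most two of them extend outside $J$.

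Fix $t\in T$. With $a^{>t}$ held fixed, $H$ is an affine function of $u_t$ with absolute slope $S_t$. It takes a value at most $P/2$ and a value at least $P$. Thus $S_t\ge P/2\ge r/2$, and also $S_t\ge|I_t|$. We use the first bound for the intervals inside $J$ and the second for the others:
$$\sum_{t\in T}S_t^{-\beta}\sqrt{|I_t|\,|I_t\cap J|}\ \le\ 2r(2/r)^\beta+2\sqrt r=O(\sqrt r).\tag{2}$$
We realize each $p\in J$ by a setting $y=(b^{<t},y^t,a^{>t})$ with $t\in T$ and $p\in I_t$.

*Inputs at or below gate $t$.* By (1), an input below gate $t$ has $\rho_l(y)\ge S_t\,s_t(y^t)\,\rho_l(b)$. An input of gate $t$ has
$$\rho_l(y)\ge S_t\,\frac{|\partial_lg_t(y^t)|}{\|\partial_lg_t\|}\,\rho_l(b).$$
Here $\partial_lg_t\not\equiv0$ because $\rho_l(b)>0$.

Choose $y^t$ as the minimizer in Lemma 3, applied to $g_t$ with $q=\sigma_t$, $K_0=C(b)$ and the costs $\rho_l(b)^{-\beta}K_l$. For $t=0$ take $q=1$. The norms of these costs sum to at most $2C(b)$. By (2), these inputs contribute $O(k^2\sqrt r)\,C(b)$ to the integral over $J$.

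*Inputs above gate $t$.* Let $l$ belong to a gate $j>t$. Then $S_j\ge S_{j-1}\ge P/2$. Hence $u_{j-1}$ is an affine function of $p$ that is determined by $a^{\ge j}$. In particular, the term of $l$ does not depend on $t$. We integrate it over all of $J$, on the event $S_{j-1}\ge P/2$.

If $l$ is tight, use $\rho_l\ge|\partial_lH|$. Replace $p$ by $H(x^{<j},a^{\ge j})\in[0,P/2]$ at price $2P/r$. Replace the coordinates of gate $j$ drawn after $l$ by those of $x$, at price 1. The absolute derivative becomes $c_l$, and Lemma 2 bounds the expected integral by $O(\sqrt{kr/W_j})[K_l]$.

If $l$ is not tight, use $\rho_l\ge P\lambda_l/2$. Replace the at most $k-1$ arguments of $\partial_lG_j$ by a maximizing corner, each at price at most $2k/(W_jr)$. The expected integral is at most
$$r\,(2/P)^\beta\big(32k/(W_jr)\big)^{(k-1)\beta}\sqrt2\,[K_l]=O(\sqrt{kr/W_j})\,[K_l].$$

Adding the contributions gives $\int_J\Gamma=O(k^4Z\sqrt r)$. □

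### Putting the chains together

**Theorem 1** *There is $c_k=O(k\log k)$ such that every causal tree of degree $k$ with $n\ge2$ inputs has an $n^{-c_k}$-universal design.*

**Proof:** Give the inputs with $\Delta_i=0$ the bias $1/2$ and absorb them into the tables. If no input remains, we are done. Otherwise contract the nodes with one parent, pass to control normal form, and rescale the root to have range $[0,1]$. None of these steps changes a relative effect.

For a node $v$ with $n_v$ leaves, define
$$K_v(p)=\min_{u_v(z)=p}\ \sum_{i\text{ under }v}\Big(z_i(1-z_i)\frac{|\partial_iu_v(z)|}{\|\partial_iu_v\|}\Big)^{-\beta}.$$
Write Lemma 5 as $[\Gamma]\le AZ$ with $1\le A=O(k^4)$, and put $\kappa=3+\log_2A$. We claim that $[K_v]\le2n_v^\kappa$.

For a leaf, $K_v(p)\le(p(1-p))^{-1/4}$, and the Cauchy–Schwarz inequality gives $[K_v]\le\sqrt\pi$.

For an internal node $v$, repeatedly move to the parent with the most leaves until a leaf is reached. This is the heavy path of Sleator and Tarjan (1983). It forms a chain whose side inputs are the final leaf and the parents off the path. Each side input $l$ has $n_l\le n_v/2$. Give each gate the weight $\sum n_l/n_v$, summed over its side inputs.

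Relative effects multiply along paths, so $K_v$ is the function $\Gamma$ of Lemma 5 for the costs $K_l$. By induction,
$$[K_v]\le2An_v^\kappa\sum_l(n_l/n_v)^{\kappa-2}\le2A\,2^{3-\kappa}n_v^\kappa=2n_v^\kappa.$$

At the root, it follows that $K_v(p)\le2n^\kappa$ for some $p$. In the design attaining this value, the product of $z_i(1-z_i)$ and the relative effect of $i$ is at least $(2n^\kappa)^{-2k}$ for every $i$. Take $c_k=2k(\kappa+1)$. □

For fixed $k$, such a design can be found efficiently when the tree is given and all $\Delta_i\ge\gamma$. Contract the nodes with one parent, put $\theta=n^{-c_k}$, and take a grid of mesh $\eta=\gamma\theta/(20kn^2)$. Consider the labelings of the nodes by grid points in which leaf labels lie in $[\theta/2,1-\theta/2]$ and every other label is within $(k+1)\eta$ of its gate applied to its parents' labels. Rounding the probabilities under the design of Theorem 1 gives such a labeling, and changes each effect by at most $2n\eta$.

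Score a leaf by the product of the absolute gate derivatives along its path, evaluated at the labels. Under the design formed by the leaf labels, the label of $v$ is within $(k+1)n_v\eta$ of its true probability. Each score is therefore within $2(k+1)n^2\eta$ of the true absolute effect. Dynamic programming from the leaves maximizes the smallest ratio of score to $\Delta_i$, and yields a $\theta/2$-universal design in time polynomial in $n/\gamma$.

## The Learning Algorithm

A *trial* with design $z$ yields independent pairs $(x,Y)$, where $x$ is drawn from the design and $Y$ is the observed target bit. The learner knows $z$ and $k$, but not the tree. Expand $f$ around the design:
$$F(y)=f(z+y)=\sum_AF_A\prod_{i\in A}y_i.$$
The coefficients $F_A$ are the main effects and interactions of the factorial experiment. They satisfy $|F_A|\le2^{|A|}$ and
$$F_A=\mathbf E\Big[Y\prod_{i\in A}\frac{x_i-z_i}{z_i(1-z_i)}\Big].\tag{3}$$
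We show that when the main effects are large, the coefficients of order at most $R=3(k-1)^2+k$ determine $f$ stably.

### Reducing to sparse contexts

**Lemma 6** *Let $F$ be computed by a tree of real multi-affine gates of degree $k$ on at most $n$ variables. Suppose $|F|\le2$ on a box $\mathcal B$ that contains 0 and has sides of length at least 1. Suppose also that $|\partial_iF(0)|\ge\tau$ for all $i$, where $0<\tau\le1$. Let $Q$ be a nonempty set of at most $k$ variables. For every $y\in\mathcal B$ there is an identity*
$$F(a,y_{\bar Q})=\sum_wc_wF(a,w)\qquad\text{for all }a\in\mathbb R^Q,$$
*where $\sum_w|c_w|\le(9n/\tau)^{2k}$ and each $w$ has at most $3(k-1)^2$ nonzero coordinates, all of magnitude at most $4/\tau$.*

**Proof:** Contract the nodes with one parent. For a node $v$, let $U_v=F(y_v,0)-F(0)$, where $y_v$ lists the variables under $v$. This is an invertible affine function of the value of $v$, so we use it as that value. Then $|U_v|\le4$ on $\mathcal B$. If all parents of a gate but one have value 0, the gate passes on the remaining value unchanged.

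Mark the nodes that have a variable of $Q$ under them. The value $U_v$ of a maximal unmarked subtree can be reproduced by setting one of its leaves $j$ to $U_v/\partial_jF(0)$ and its other leaves to 0. At most $k-1$ nodes have two or more marked parents, and each of them has at most $k-2$ unmarked parents. The other marked internal nodes form at most $2k-1$ paths.

On one such path, $y$ determines affine maps $\varphi_1,\dots,\varphi_m$, one for each gate. Let $S_j$ be the signed slope of $\varphi_m\circ\dots\circ\varphi_{j+1}$. Telescoping gives
$$\varphi_m\circ\dots\circ\varphi_1=\mathrm{id}+\sum_jS_j(\varphi_j-\mathrm{id}).$$
To bound $S_j$, keep $y$ on the unmarked subtrees attached to gates $j+1,\dots,m$, let one variable of $Q$ below the path vary, and set all other variables to 0. These points lie in $\mathcal B$, so $|S_j|\tau\le4$.

Thus the composite map is an affine combination, of total absolute weight at most $9n/\tau$, of maps in which at most one gate has nonzero unmarked parents. Since $F$ is affine in the value at the top of the path, the same combination holds for $F$. Apply this to each path in turn. At most $(k-1)(k-2)+(2k-1)(k-1)=3(k-1)^2$ unmarked subtrees remain nonzero, and each needs one coordinate. □

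### Merging inputs

Algorithm 1 builds a formula from the bottom up. If the inputs in a set $Q$ act on the target through one latent node, then their joint action can be imitated by a single member $i\in Q$ whose range is suitably extended. The algorithm finds such a set and lets $i$ represent it.

**Algorithm 1** OneTrial

*Input:* estimates $\tilde F_A$ within $\eta$ of $F_A$ for all $|A|\le R$, and a threshold $\tau$ with $\eta\le\tau\le1$.

1. Set $V\leftarrow\{i:|\tilde F_i|\ge2\tau\}$, and $M_i\leftarrow y_i$ for $i\in V$.
2. While $|V|>1$, repeat steps 3 and 4.
3. Find $Q\subseteq V$ with $2\le|Q|\le k$, and $i\in Q$, such that
$$|\tilde F_{A\cup B}\tilde F_i-\tilde F_A\tilde F_{\{i\}\cup B}|\le2^{R+3}\eta$$
for all nonempty $A\subseteq Q$ and all $B\subseteq V\setminus Q$ with $|B|\le R-k$.
4. Set $M_i\leftarrow\sum_{\emptyset\ne A\subseteq Q}(\tilde F_A/\tilde F_i)\prod_{j\in A}M_j$, and delete $Q\setminus\{i\}$ from $V$.
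5. Return $\tilde F_\emptyset+\sum_{i\in V}\tilde F_iM_i$.

Write $F^V$ for $F$ with the variables outside $V$ set to 0, and $V_0$ for the initial value of $V$. Put
$$E=8(9n/\tau)^{2k}(10/\tau)^R\,\eta/\tau.$$

**Lemma 7** *Step 3 always succeeds. If $nE\le1$, the output is within $nE$ of $F^{V_0}$ throughout the shifted cube $[0,1]^n-z$.*

**Proof:** The polynomial $F^V$ is computed exactly by a tree of degree at most $k$. Contract its nodes with one parent, and let $Q$ be the parents of a lowest gate. Then $F^V=\phi(y_{\bar Q})+\chi(y_{\bar Q})\psi(y_Q)$ for polynomials $\phi,\chi,\psi$ with $\psi(0)=0$. Hence $F_{A\cup B}F_i=F_AF_{\{i\}\cup B}$, and the estimates pass the test.

For the error bound, we show by induction that after $s$ merges
$$|F^{V_0}(y)-F^V(M(y))|\le sE$$
on the shifted cube. The formulas $M_i$ use disjoint variables, so their joint range is a box $\mathcal B$. Each $M_i$ equals $y_i$ when its other variables are 0, so $\mathcal B$ contains 0 and has sides of length at least 1. By the induction hypothesis, $|F^V|\le2$ on $\mathcal B$. Since $|F_i|\ge\tau$, every coordinate in $\mathcal B$ has magnitude at most $4/\tau$.

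At a point $y\in\mathcal B$, the next merge introduces the error
$$D(y)=\sum_{\emptyset\ne A\subseteq Q}\ \sum_{B\subseteq V\setminus Q}\Big(F_{A\cup B}-\frac{\tilde F_A}{\tilde F_i}F_{\{i\}\cup B}\Big)\prod_{j\in A\cup B}y_j.$$
By the test, the coefficients with $|B|\le R-k$ have magnitude at most $2^{R+3}\eta/\tau$. For fixed $y_Q$, the function $D$ is a difference of two functions of the form $F^V(a,\cdot)$, so Lemma 6 applies to it. At each sparse point $w$ of that lemma,
$$|D(y_Q,w)|\le2^{R+3}(\eta/\tau)(1+4/\tau)^R.$$
Hence $|D(y)|\le E$. There are at most $n-1$ merges, and step 5 adds an error of at most $\eta(1+4/\tau)\le E$. □

### Learning and checking from one trial

**Theorem 2** *Let $0<\epsilon,\delta\le1/2$. Given a trial with a $\theta$-universal design, one can compute, with probability at least $1-\delta$, a causal tree whose target probability is within $\epsilon$ of $f$ on every input. The sample size and running time are $(n/(\theta\epsilon))^{O(k^2)}\log(1/\delta)$.*

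**Proof:** Take $\tau=\theta\epsilon/(12n)$ and choose $\eta$ so that $nE=\epsilon/4$. The random variables in (3) have magnitude at most $\theta^{-R}$, so Hoeffding's inequality supplies the estimates within the stated bounds.

An input discarded in step 1 has $|F_i|\le3\tau$. By universality, it has $\Delta_i\le3\tau/\theta$. Thus $F^{V_0}$ is within $\epsilon/4$ of $F$, and by Lemma 7 the output is within $\epsilon/2$ of $F$.

To obtain a causal tree, rescale every non-root node of the output formula to have range $[0,1]$, compensating in the next gate. The corner values of these gates are then valid table entries. The corner values of the root are within $\epsilon/2$ of $[0,1]$, and clipping them adds at most $\epsilon/2$. □

By Theorem 1, every tree of bounded degree has a design for which these bounds are polynomial. The next statement uses a design for a known model, so it needs no knowledge of the true tree beyond its degree. We identify each tree with its target probability.

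**Corollary 1** *There is an absolute constant $C_0$ with the following property. Let $h$ be a causal tree of degree $k$ in which every input has $\Delta_i\ge\gamma$, and let $z$ be $\theta$-universal for $h$. For every causal tree $f$ of degree $k$ on the same inputs, of any shape, and every $0<\epsilon\le1$,*
$$\mathbf E_{x\sim z}|f(x)-h(x)|\le(\theta\gamma\epsilon/n)^{C_0k^2}\quad\Longrightarrow\quad\max_x|f(x)-h(x)|\le\epsilon.$$

**Proof:** Take $\tau=\theta\gamma/2$ and choose $\eta$ so that $nE=\epsilon/2$. For large enough $C_0$, (3) shows that the coefficients of $h$ of order at most $R$ are within $\eta$ of those of $f$. Run Algorithm 1 on the coefficients of $h$. No input is discarded, and by Lemma 7 the output is within $\epsilon/2$ of both $f$ and $h$. □

Some relevance assumption is needed here, because no trial of polynomial size separates a constant model from all passwords.

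## Lower Bounds

We first show that the exponent in Theorem 1 must be at least $2k-2$.

**Theorem 3** *For every fixed $k\ge2$ and infinitely many $n$, there is a causal tree of degree $k$ in which every design leaves some input with relative effect at most $n^{-(2k-2)+o(1)}$.*

**Proof:** Start with an input $u_0$ and add $m$ stages. Stage $t$ has new inputs $a,a'\in\{0,1\}^{k-1}$ and $c\in\{0,1\}$, and three internal nodes:

- $u'_t$ is 1 with probability $u_{t-1}/2$ if $a$ is all zeros, with probability 1 if $a$ is all ones, and with probability 0 otherwise.
- $v_t$ is 1 with probability 0 if $a'$ is all zeros, with probability 1 if $a'$ is all ones and $c=1$, and with probability $1/2$ otherwise.
- $u_t=u'_t\wedge\neg v_t$.

The target is $u_m$, and $n=(2k-1)m+1$.

Fix a design. Let $\alpha_t$ be $\Pr[v_t=1]$ plus the sum of the biases of the inputs $a$ of stage $t$. The relative effect of $u_0$ is at most $\exp(-\sum_t\alpha_t)$, so we may assume $\sum_t\alpha_t\le2k\ln m$. Then some run of $\lceil k\log_2m\rceil$ consecutive stages has total $\alpha=O(\log^2m/m)$.

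Within this run, $\Pr[u'_t=1]\le\frac12\Pr[u_{t-1}=1]+\alpha^{k-1}$, and $u_t\le u'_t$. At its last stage, therefore, $\Pr[u'_t=1]\le m^{-k}+2\alpha^{k-1}$. Each input in $a'$ at that stage has bias at most $2\alpha$. The relative effect of the input $c$ of that stage is thus at most
$$(m^{-k}+2\alpha^{k-1})(2\alpha)^{k-1}=m^{-(2k-2)+o(1)}.\qquad\square$$

With one more latent value, randomization saves almost nothing over giving each input its own context.

**Theorem 4** *For every $m$, there is a deterministic tree of degree 2, with $2m$ Boolean inputs and latent nodes of at most three values, with the following property. It has $m$ inputs with $\Delta_i=1$, and for every $0<\theta\le1$, any design gives average effect at least $\theta$ to at most $1+\log_2(1/\theta)$ of them.*

**Proof:** Let $f(x,y)=y_j$ if $x=1^{j-1}0^{m-j+1}$ for some $1\le j\le m$, and let $f(x,y)=0$ otherwise.

For each $j$, a three-valued node reports whether $x_j=1$, or $(x_j,y_j)=(0,1)$, or $(x_j,y_j)=(0,0)$. A path of nodes reads these reports in order, using the states *ones*, *zeros* and *failed*. It starts in *ones* and stays there while $x_j=1$. At the first zero it moves to *zeros* if $y_j=1$, and fails otherwise. It also fails on any later $x_j=1$. The target reports whether the final state is *zeros*.

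The average effect of $y_j$ is $\pi_j=\Pr[x=1^{j-1}0^{m-j+1}]$. Suppose $\pi_j\ge\theta$ for $j_1<\dots<j_s$. Each of the $s-1$ disjoint blocks of positions $j_r,\dots,j_{r+1}-1$ is all zeros in the event for $j_1$ and all ones in the event for $j_s$. For each block, these two probabilities have product at most $1/4$. By independence, $\theta^2\le\pi_{j_1}\pi_{j_s}\le4^{-(s-1)}$. □

## Conclusions

The contexts needed by different nodes of a Boolean causal tree can always be reconciled by independent randomization, at a polynomial cost when the degree is bounded. The proof rests on the control normal form, which lets a whole subtree act as one coin of adjustable bias. A single trial then suffices to recover the target probability everywhere, or to check a proposed model against all rival trees.

Two questions remain open. The best exponent in Theorem 1 lies between $2k-2$ and $O(k\log k)$, and we do not know it even for binary trees. We also do not know whether interactions of order $O(k)$, in place of $O(k^2)$, suffice for stable recovery.

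## References

Angluin, D.; Hellerstein, L.; and Karpinski, M. 1993. Learning read-once formulas with queries. *Journal of the ACM* 40(1):185–210.

Bshouty, N. H.; Hancock, T. R.; and Hellerstein, L. 1995. Learning arithmetic read-once formulas. *SIAM Journal on Computing* 24(4):706–735.

Chistikov, D. V. 2012. Checking tests for read-once functions over arbitrary bases. In *Proceedings of the International Computer Science Symposium in Russia*.

Goldman, S. A.; Kearns, M. J.; and Schapire, R. E. 1993. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing* 22(4):705–726.

Schapire, R. E. 1994. Learning probabilistic read-once formulas on product distributions. *Machine Learning* 14:47–81.

Shpilka, A., and Volkovich, I. 2014. On reconstruction and testing of read-once formulas. *Theory of Computing* 10(18):465–514.

Sleator, D. D., and Tarjan, R. E. 1983. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26(3):362–391.

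Tadepalli, P.; Barrie, C.; and Russell, S. J. 2019. Learning causal trees with latent variables via controlled experimentation. In *AAAI Spring Symposium (WHY-19)*.

Tadepalli, P., and Russell, S. J. 2021. PAC learning of causal trees with latent variables. In *Proceedings of the AAAI Conference on Artificial Intelligence*.
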